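\documentclass[pre,twocolumn,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\kB}{k_\text{B}}
\newcommand{\wmax}{w_\text{max}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Leveraging Uncorrelated Environments:\\
An Elementary Proof that Finite Ratchet Memory Adds No Work}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An information ratchet turns heat into work as it reads and rewrites a tape,
one symbol at a time. Boyd, Mandal, and Crutchfield showed that, among
discrete-time detailed-balanced ratchets driven by independent, identically
distributed bits, no finite memory improves on the long-run mean work of the
best memoryless ratchet. Their proof coarse grains the ratchet and applies the
data-processing inequality for relative entropy. We give a proof that uses no
coarse graining, no relative entropy, and no convexity inequality. Pairing each
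transition with its reverse bounds the ratchet's work by a weighted average of
the works of memoryless ratchets, and an average cannot exceed a maximum. The
same step reduces the search for an optimal ratchet to one parameter and gives
the known ceiling of $\kB T/e$ per bit. A separate, longer argument by convex
duality removes the restriction to bits: for independent, identically
distributed symbols from any finite alphabet, the supremum of the work over
finite ratchets equals its supremum over memoryless ones.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

Ever since Szilard replaced Maxwell's Demon with a mechanism \cite{Szil29},
memory has been part of thermodynamic bookkeeping. Landauer attached a cost to
clearing it \cite{Land61}. In cybernetics, meanwhile, Ashby asked how many
states a regulator needs to cope with its surroundings, and answered with his
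Law of Requisite Variety \cite{Ashb56}.

Autonomous tape-reading engines, such as that of Mandal and Jarzynski
\cite{Mand12}, bring these themes together. Boyd, Mandal, and Crutchfield
developed a general theory of such \emph{information ratchets}
\cite{Boyd16,Boyd17a} and drew from it a thermodynamic counterpart of Ashby's
law \cite{Boyd17b}. One half of that law is settled by example: some correlated
tapes yield work only to a ratchet with memory \cite{Boyd17a}. The other half
concerns all finite ratchets at once, and it is the main theorem of
Ref.~\cite{Boyd17b}: on a tape of independent, identically distributed bits, a
memoryless ratchet is optimal. Here we give this theorem a simpler proof.

Section~\ref{sec:Synopsis} describes the idea and its relation to earlier work.
Section~\ref{sec:Ratchets} defines the model, and Sec.~\ref{sec:Optimality}
states the theorem and its consequences. The complete proof is
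App.~\ref{app:Binary}. Appendix~\ref{app:General}, on which that proof does not
depend, treats larger finite alphabets, a case that Ref.~\cite{Boyd17b} left
open.

\section{Synopsis: Memory and Averaging}
\label{sec:Synopsis}

The proof in Ref.~\cite{Boyd17b} is information theoretic. It builds forward
and reversed distributions over transitions and splits the work into their
relative entropy, a symbol term, and a ratchet-state term that vanishes by
stationarity. It then sums out the ratchet states and invokes the
data-processing inequality \cite{Cove06}. Last, it reassembles the result as
the work of a coarse-grained ratchet and checks that this ratchet is detailed
balanced. Finding the optimal work takes a further optimization over two
parameters. The middle steps can be condensed into the log-sum inequality, but
they still rest on the joint convexity of relative entropy.

Of these ingredients we keep only the vanishing ratchet-state term. Instead of
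merging a ratchet's transitions, we look at them one forward--reverse pair at a
time. A pair that leaves the bit unchanged contributes nothing positive. A pair
that flips the bit, if it contributes anything positive, contributes exactly
the work of a certain memoryless ratchet times a weight. These weights total at
most one, and the theorem follows. All that is used about the logarithm is its
sign and the fact that it turns products into sums. Pairing transitions with
their reverses is itself a standard device, familiar from Schnakenberg's
formula for entropy production \cite{Schn76}. What we add is the identification
of each flipping pair with a memoryless ratchet.

The two proofs produce different memoryless competitors. That of
Ref.~\cite{Boyd17b} imitates the given ratchet's single-symbol statistics. Ours
lies in a one-parameter family fixed in advance, so the two-parameter
optimization is no longer needed.

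We know of no other proof of the theorem. Merhav derived entropic bounds on
work for general finite-state engines \cite{Merh17} and recently showed that
cascades of ratchets acting on blocks of symbols approach bounds of this kind
\cite{Merh26}. The question here is instead the exact optimum for one ratchet
acting on one symbol at a time. Stopnitzky \emph{et al.} studied the narrower
class of ratchets generated by time-homogeneous, continuous-time dynamics
\cite{Stop19}. Like Ref.~\cite{Boyd17b}, we allow every detailed-balanced
discrete-time dynamic.

\section{Finite Ratchets}
\label{sec:Ratchets}

The model is that of Ref.~\cite{Boyd17b}. Energies are measured in units of
$\kB T$.

\subsection{Input and ratchet memory}

An input $Y_0,Y_1,\ldots$ over a finite alphabet $\mathcal{Y}$ is
\emph{memoryless} if its symbols are independent and have a common
distribution, $\Pr(Y_N=y)=r_y$.

A \emph{finite ratchet} has a finite state set $\mathcal{X}$ and a stochastic
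matrix $M$ on $\mathcal{X}\otimes\mathcal{Y}$. When it reads $y$ in state $x$,
it writes $y'$ and moves to $x'$ with probability
$M_{x\otimes y\to x'\otimes y'}$. Its initial state is independent of the
input. The matrix is \emph{detailed balanced}: the joint states have real
energies $E_i$ such that
\begin{align*}
e^{-E_i}M_{i\to j}=e^{-E_j}M_{j\to i}~.
\end{align*}
In particular, a transition is allowed exactly when its reverse is. A ratchet
with a single state is \emph{memoryless}.

\subsection{Work production}

Under a memoryless input the ratchet state $X_N$ is independent of the unread
symbol $Y_N$, and it evolves as a finite Markov chain. Its time-averaged
distribution therefore converges to a stationary distribution $\pi$. A
transition $i\to j$ draws heat $E_j-E_i=\ln(M_{j\to i}/M_{i\to j})$ from the
bath. Since the stored energy is bounded, the long-run mean work per symbol
equals the mean heat \cite{Boyd17a}:
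\begin{align}
\langle W\rangle=\!\!\sum_{x,y,x',y'}\!\! r_y\,\pi_x\,
M_{x\otimes y\to x'\otimes y'}
\ln\frac{M_{x'\otimes y'\to x\otimes y}}{M_{x\otimes y\to x'\otimes y'}}~,
\label{eq:Work}
\end{align}
where the sum runs over allowed transitions. The results below hold for every
stationary $\pi$, so the chain need not be irreducible or aperiodic.

\section{Optimality of Memoryless Ratchets}
\label{sec:Optimality}

\subsection{A family of memoryless ratchets}

Let $\mathcal{Y}=\{0,1\}$, and name the symbols so that $b=r_0\geq 1/2$. For
$0<q\leq 1$, let $R_q$ be the memoryless ratchet that always turns $1$ into $0$
and turns $0$ into $1$ with probability $q$. It is detailed balanced, with
$E_1-E_0=\ln(1/q)$. By Eq.~(\ref{eq:Work}) its work is
\begin{align}
w(q)=\bigl(bq-(1-b)\bigr)\ln\frac{1}{q}~.
\label{eq:w}
\end{align}
Both terms of $w(q)=bq\ln(1/q)+(1-b)\ln q$ are nondecreasing on $(0,1/e]$, so
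$w$ attains a maximum $\wmax$ on $(0,1]$.

\subsection{Memoryless versus memoryful ratchets}

Appendix~\ref{app:Binary} proves the theorem of Ref.~\cite{Boyd17b} in the
following form.
\begin{quote}
\textbf{Theorem 1.} Every finite ratchet driven by a memoryless binary input
has $\langle W\rangle\leq\wmax$. Hence a memoryless ratchet, namely the best
$R_q$, is optimal among all finite ratchets.
\end{quote}

The optimal values reported in Ref.~\cite{Boyd17b} follow directly. Since
$w(q)\leq bq\ln(1/q)\leq b/e$, no finite ratchet gains more than $\kB T/e$ per
bit from a memoryless binary input. This ceiling is reached at $b=1$ and
$q=1/e$, and it lies below Landauer's $\kB T\ln 2$. For general $b$, the
derivative $w'(q)=(1-b)/q-b(1+\ln q)$ is decreasing and vanishes at the unique
$q_*\in[1/e,1]$ with
\begin{align*}
q_*(1+\ln q_*)=\frac{1-b}{b}~.
\end{align*}
Thus $\wmax=b\,q_*(\ln q_*)^2$.

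The proof uses finiteness to ensure that $\pi$ exists and that the sums can be
regrouped. The hypothesis cannot simply be dropped, as the infinite-state
ratchet of Ref.~\cite{Boyd17b} shows.

\subsection{Larger alphabets}

With three or more symbols, coarse graining a ratchet can destroy detailed
balance, which is why Ref.~\cite{Boyd17b} confines its theorem to bits.
Appendix~\ref{app:General} shows that the work can nevertheless be maximized
without giving up detailed balance.
\begin{quote}
\textbf{Theorem 2.} For a memoryless input over any finite alphabet, the work
of a finite ratchet is at most the supremum of the work over detailed-balanced
memoryless ratchets. If every symbol has positive probability, the supremum is
attained.
\end{quote}
In related continuous-time problems, whether detailed balance is optimal
depends on the constraints. Nonconservative forces lower the dissipation when
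the symmetric parts of the rates are fixed \cite{Reml21}, whereas conservative
forces suffice when the total activity is fixed \cite{Dech22}. Here the only
constraint is that probabilities sum to one.

\section*{Conclusion}

On a memoryless binary tape, a finite ratchet can do no better than to divide
one unit of weight among memoryless designs, and so it can do no better than
the best of them. Seeing this takes only stationarity and the pairing of each
transition with its reverse. Combined with convex duality, the same pairing
gives the conclusion for every finite alphabet. For correlated inputs the
ratchet state can predict the next symbol, the product $r_y\pi_x$ in
Eq.~(\ref{eq:Work}) no longer describes their joint distribution, and memory
can pay.

\appendix

\section{Optimally Leveraging Memoryless Bits}
\label{app:Binary}

We prove Theorem 1. In a stationary step the old state $x$ and the new state
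$x'$ both have distribution $\pi$. So only transitions with
$\pi_x,\pi_{x'}>0$ contribute to Eq.~(\ref{eq:Work}), and we keep only these.
For the same reason $\ln(\pi_{x'}/\pi_x)$ has mean zero, and we may add it to
the logarithm in Eq.~(\ref{eq:Work}). Now pair each transition with its
reverse, and call
\begin{align*}
a=\pi_x M_{x\otimes y\to x'\otimes y'}~,\qquad
c=\pi_{x'}M_{x'\otimes y'\to x\otimes y}
\end{align*}
their \emph{weights}. The two terms are $r_y\,a\ln(c/a)$ and
$r_{y'}\,c\ln(a/c)$, and self-loops contribute zero. Hence
\begin{align}
\langle W\rangle=\sum_{\text{pairs}}(r_y\,a-r_{y'}\,c)\ln\frac{c}{a}~.
\label{eq:Pairs}
\end{align}

A pair with $y=y'$ contributes $r_y(a-c)\ln(c/a)\leq 0$.

Every other pair flips the bit. Labeled so that $y=0$ and $y'=1$, it
contributes
\begin{align*}
\bigl(ba-(1-b)c\bigr)\ln\frac{c}{a}~.
\end{align*}
If $a\leq c$, this equals $c\,w(a/c)$ by Eq.~(\ref{eq:w}). If $a>c$, it is
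negative, because $b\geq 1-b$. As $\wmax\geq w(1)=0$, it is at most $c\,\wmax$
in either case. Therefore
\begin{align*}
\langle W\rangle
\leq\wmax\sum_{x'}\pi_{x'}\sum_{x}M_{x'\otimes 1\to x\otimes 0}
\leq\wmax~,
\end{align*}
since each row of $M$ sums to one. \hfill$\square$

\section{Optimally Leveraging Larger Alphabets}
\label{app:General}

We prove Theorem 2. Equation~(\ref{eq:Pairs}), and the sign of its terms with
$y=y'$, did not depend on the alphabet. Until the last step, assume that every
$r_y$ is positive.

\emph{An optimum without detailed balance.} For symbols $y\neq z$ and numbers
$a,c>0$, put
\begin{align*}
\phi_{yz}(a,c)=(r_y\,a-r_z\,c)\ln\frac{c}{a}~,\qquad\phi_{yz}(0,0)=0~.
\end{align*}
Let $C$ be the convex cone of nonnegative arrays $m=(m_{yz})_{y\neq z}$ in
which $m_{yz}>0$ exactly when $m_{zy}>0$. On $C$ define
\begin{align*}
\Phi_r(m)=\sum_{\{y,z\}}\phi_{yz}(m_{yz},m_{zy})~.
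\end{align*}
This function is concave and homogeneous of degree one, as $a\ln(c/a)$ is. If
$\sum_{z\neq y}m_{yz}\leq 1$ for every $y$, then $m$ is the off-diagonal part
of a stochastic matrix. If that matrix is detailed balanced, it is a memoryless
ratchet with work $\Phi_r(m)$.

Under these row constraints $\Phi_r$ has a maximizer in $C$. Indeed, set
$\phi_{yz}=-\infty$ where exactly one argument vanishes, which is its limit
there. Then $\phi_{yz}$ is upper semicontinuous on $[0,1]^2$; at the origin
this follows from $\phi_{yz}\leq(a+c)/e$. So a maximum exists by compactness,
and it is at least $\Phi_r(0)=0$. Fix a maximizer $m$. Whenever
$r_ym_{yz}=r_zm_{zy}$, reset both entries to zero. This leaves $\Phi_r(m)$
unchanged.

We use the Lagrange multiplier theorem \cite[Sec.~8.3]{Luen69}. Suppose a point
maximizes a real concave function on a convex set, subject to finitely many
affine inequalities that all hold strictly at some point of the set. Then there
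are nonnegative multipliers, zero on the slack constraints, for which the point
maximizes the Lagrangian over the whole set. Our constraints are strict at
$0\in C$. So there are multipliers $\lambda_y\geq 0$ for which $m$ maximizes
\begin{align*}
\sum_{\{y,z\}}\bigl[\phi_{yz}(m_{yz},m_{zy})
-\lambda_ym_{yz}-\lambda_zm_{zy}\bigr]
\end{align*}
over $C$. The brackets involve disjoint variables and are homogeneous, so each
has maximum zero. That is,
\begin{align}
\phi_{yz}(a,c)\leq\lambda_y\,a+\lambda_z\,c\qquad(a,c>0)~,
\label{eq:Prices}
\end{align}
with equality at $(m_{yz},m_{zy})$. Summing these equalities, and recalling
that $\lambda_y=0$ on slack rows, gives $\Phi_r(m)=\sum_y\lambda_y$.

In any finite ratchet, the weights of the transitions that read a given symbol
total at most one. So Eqs.~(\ref{eq:Pairs}) and (\ref{eq:Prices}) give
\begin{align}
\langle W\rangle\leq\sum_{\text{pairs},\,y\neq y'}\phi_{yy'}(a,c)
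\leq\sum_y\lambda_y=\Phi_r(m)~.
\label{eq:GeneralBound}
\end{align}

\emph{The optimum is detailed balanced.} Put $u_y=\lambda_y/(2r_y)\geq 0$ and
$\ell_y=\ln r_y-u_y$. For $t>0$, insert $a=e^{t}/r_y$ and $c=e^{-t}/r_z$ in
Eq.~(\ref{eq:Prices}) and divide by $2\sinh t$:
\begin{align}
\ell_y-\ell_z\leq 2t+(u_y+u_z)\coth t~.
\label{eq:t}
\end{align}
Let $G(v)=\inf_{t>0}(2t+v\coth t)$ for $v\geq 0$. At $v=0$ the infimum is zero
and is not attained. For $v>0$ it is attained only at
$t(v)=\arsinh\sqrt{v/2}$, so that $G(v)=2t(v)+\sqrt{v(v+2)}$ and
$G'(v)=\sqrt{1+2/v}$. Thus $G$ is increasing and strictly concave on
$[0,\infty)$, and
\begin{align}
\ell_y-\ell_z\leq G(u_y+u_z)\qquad(y\neq z)~.
\label{eq:G}
\end{align}

Draw an arrow $y\to z$ when $r_ym_{yz}>r_zm_{zy}$. Any two symbols with
$m_{yz}>0$ are joined by exactly one arrow. Along an arrow,
$(m_{yz},m_{zy})$ is a positive multiple of $(e^t/r_y,e^{-t}/r_z)$ for some
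$t>0$, and Eq.~(\ref{eq:t}) is an equality at this $t$. So this $t$ attains the
infimum. Consequently $u_y+u_z>0$ and
\begin{align}
\ell_y-\ell_z&=G(u_y+u_z)~,\label{eq:Tight}\\
\ln\frac{r_ym_{yz}}{r_zm_{zy}}&=2t(u_y+u_z)~.\label{eq:Ratio}
\end{align}

Two configurations of arrows are impossible. First, suppose $y\to z\to s$. Then
$s\neq y$. Since $G$ is increasing and strictly concave with $G(0)=0$,
\begin{align*}
\ell_y-\ell_s=G(u_y+u_z)+G(u_z+u_s)>G(u_y+u_s)~,
\end{align*}
contrary to Eq.~(\ref{eq:G}). So no symbol is both the tail of an arrow and the
head of one.

Second, suppose $y\to z$ and $y'\to z'$ with $u_y<u_{y'}$ and $u_z>u_{z'}$. We
exchange the heads, as in the classical Monge argument for transportation
problems \cite{Hoff63}. By Eqs.~(\ref{eq:Tight}) and (\ref{eq:G}),
\begin{align*}
&G(u_y+u_z)+G(u_{y'}+u_{z'})\\
&\qquad=(\ell_y-\ell_{z'})+(\ell_{y'}-\ell_z)\\
&\qquad\leq G(u_y+u_{z'})+G(u_{y'}+u_z)~.
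\end{align*}
The two arguments in the first line lie strictly between those in the last and
have the same sum. This contradicts strict concavity.

It follows that the distinct pairs $(u_y,u_z)$ belonging to arrows $y\to z$ can
be listed with both coordinates nondecreasing. Each pair in the list then has a
coordinate larger than all earlier values of that coordinate. We can therefore
solve, in order, the equations
\begin{align*}
f(u_y)-g(u_z)=2t(u_y+u_z)
\end{align*}
for two functions $f$ and $g$, since each equation contains a value not yet
assigned. Set $E_y=f(u_y)-\ln r_y$ at tails, $E_z=g(u_z)-\ln r_z$ at heads, and
$E=0$ at all other symbols. Equation~(\ref{eq:Ratio}) becomes
$e^{-E_y}m_{yz}=e^{-E_z}m_{zy}$. So $m$ is a detailed-balanced memoryless
ratchet, and by Eq.~(\ref{eq:GeneralBound}) it is optimal among all finite
ratchets.

\emph{Symbols of probability zero.} Let $r$ now be arbitrary, and let $S\geq 0$
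be the supremum of the work over detailed-balanced memoryless ratchets. Let
$\nu$ be the uniform distribution. For $0<\delta<1$ put
$r^\delta=(1-\delta)r+\delta\nu$, and let $m^\delta$ be the optimal ratchet
just constructed for $r^\delta$. The function $\Phi_r$ is linear in $r$, and
$\Phi_\nu\leq 0$ term by term. Hence
\begin{align*}
\Phi_{r^\delta}(m^\delta)\leq(1-\delta)\,\Phi_r(m^\delta)\leq S~.
\end{align*}
Take the weights $a,c$ of a finite ratchet driven by $r$. The second inequality
in Eq.~(\ref{eq:GeneralBound}) used only the bound on their totals, so it
applies to them with $r^\delta$ in place of $r$:
\begin{align*}
\sum_{\text{pairs},\,y\neq y'}(r^\delta_y\,a-r^\delta_{y'}\,c)\ln\frac{c}{a}
\leq\Phi_{r^\delta}(m^\delta)\leq S~.
\end{align*}
Letting $\delta\to 0$ and using Eq.~(\ref{eq:Pairs}) gives
$\langle W\rangle\leq S$. \hfill$\square$

\end{document}
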